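\documentclass[aps,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\begin{document}

\title{Parametric correlations of scattering phase shifts from Schur orthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove the Fyodorov--Sommers formula for the parametric correlations of $S$-matrix eigenphases without using supersymmetry. The setting is the original one: a large GUE Hamiltonian at the centre of its spectrum, coupled to a fixed number of equivalent channels. The parametric perturbation is any deterministic Hermitian matrix whose norm and trace tend to zero and whose Hilbert--Schmidt norm converges. For the Lorentzian ensemble the twofold integral in the formula appears at every matrix size, as a sum over hook diagrams. A second-moment bound for a determinant carries the limit over to the GUE.
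\end{abstract}

\maketitle

The eigenphases of the scattering matrix of a chaotic cavity move irregularly when the energy or an external field is varied. Their correlations along this motion determine the statistics of delay times and of other parametric derivatives. For broken time-reversal symmetry, Fyodorov and Sommers \cite{FS} expressed these correlations as a twofold integral, valid for any number of equivalent channels and any strength of coupling.

Two methods are in use for such problems. The first starts from a Gaussian Hamiltonian and averages by supersymmetry \cite{VWZ}; see \cite{review} for a recent survey. This is how the formula was obtained, and the details are in \cite{FSlong}. One needs anticommuting variables, a Hubbard--Stratonovich transformation, a saddle-point approximation on a noncompact manifold, and an integration over that manifold. Rigorous arguments of this type have been developed for related finite-rank problems \cite{Shch}.

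The second method starts from a Haar unitary matrix or from its Cayley transform, the Lorentzian ensemble. Brouwer \cite{Brouwer} derived the distribution of $S$ at one energy in this way. He argued that the Gaussian ensemble must give the same answer because the local level statistics agree, and the equivalence at one energy was studied further in \cite{FKN}. Related ideas give the distribution of the time-delay matrix at ideal coupling \cite{BFB} and reduce nonideal coupling to that case \cite{SFS}. Zirnbauer \cite{Z} showed that a Haar average can be turned into a supersymmetric $\sigma$-model exactly, without a saddle point.

Here the second method is used to prove the full parametric formula for the Gaussian ensemble. The only random-matrix input is the classical determinantal description of the eigenvalues, with its sine-kernel limit. Several of the devices are borrowed. Hook expansions are a standard way to average traces of Haar matrices \cite{DE}, and Schur functions were used in place of Zirnbauer's transformation in \cite{FK}. The dual pair $U(N)\times U(2)$ was applied to products of two determinants in \cite{NZ}. Control of the distant eigenvalues in the passage to the sine process is familiar from \cite{AW,CHNNR}. What we add is the use of the hook sum with two noncommuting sources, and a short comparison of the two ensembles that allows a fixed perturbation of full rank.

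The model is that of \cite{FS}. Let $H$ be an $N\times N$ matrix from the Gaussian Unitary Ensemble (GUE) with $\langle|H_{ij}|^2\rangle=1/N$, so that the mean level spacing at $E=0$ is $\Delta=\pi/N$. Fix $M\ge1$ and $\gamma>0$. The coupling to $M$ equivalent channels is a deterministic $N\times M$ matrix $W$ with $\pi W^\dagger W=\gamma I_M$. Thus $\pi WW^\dagger=\gamma P$, where $P$ is an orthogonal projection of rank $M$.

We compare the Hamiltonian $H$ at energy $0$ with the Hamiltonian $H+V$ at energy $\Omega=\omega\Delta/\pi$, where $\omega$ is real and fixed. The matrix $V=XH_1/\sqrt N$ is Hermitian and deterministic, and we assume that
\begin{equation}\label{hyp}
\|V\|\to0,\qquad \Tr V\to0,\qquad \Tr V^2\to x^2\qquad (N\to\infty).
\end{equation}
If $H_1$ is drawn from the GUE and then held fixed, as in \cite{FS}, these conditions hold almost surely with $x^2=X^2$. The two shifts combine into $Y=V-\Omega$, which satisfies $\|Y\|\to0$, $\Tr Y\to-\omega$ and $\Tr Y^2\to x^2$.

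The scattering matrix is $S=(1-iA_Y)(1+iA_Y)^{-1}$, where $A_Y=-\pi W^\dagger(H+Y)^{-1}W$ is Hermitian. Its eigenphases are $-2\arctan z_a$, with $z_a$ the eigenvalues of $A_Y$. We therefore study
\begin{equation}\label{def}
G_Y(z)=\Tr\frac1{z-A_Y},\qquad
f_N(z_1,z_2)=\langle G_0(z_1)G_Y(z_2)\rangle-\langle G_0(z_1)\rangle\langle G_Y(z_2)\rangle .
\end{equation}
Note that $|G_Y(z)|\le M/|\im z|$ and $G_Y(\bar z)=\overline{G_Y(z)}$. As in \cite{FS}, the identity $\det(1+ab)=\det(1+ba)$ gives
\begin{equation}\label{iden}
\det(z-A_Y)=z^M\,\frac{\det(H+B(z))}{\det(H+Y)},\qquad B(z)=Y+\frac{\gamma}{z}P,
\end{equation}
so that $G_Y(z)=M/z+\partial_z\ln\det(H+B(z))$.

The plan is: 1) to compute the covariance of two such logarithms exactly in the Lorentzian ensemble; 2) to let $N\to\infty$ in the result; 3) to couple the two ensembles so that their functions $G_Y$ agree in the limit. This proves the following statement, whose first part is the main formula of \cite{FS}.

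\medskip\noindent{\bf Theorem.} {\it Assume (\ref{hyp}), with $M,\gamma,\omega$ fixed. For $\im z_1<0<\im z_2$, the function $f_N(z_1,z_2)$ converges to
\begin{equation}\label{main}
f(z_1,z_2)=\int_{-1}^{1}\!d\lambda\int_{1}^{\infty}\!d\lambda_1\,
\frac{e^{i\omega(\lambda_1-\lambda)-\frac{x^2}{2}(\lambda_1^2-\lambda^2)}}{(\lambda_1-\lambda)^2}\,
\frac{\partial^2}{\partial z_1\partial z_2}
\left[\frac{z_1z_2+\gamma^2+i\gamma(z_1-z_2)\lambda}{z_1z_2+\gamma^2+i\gamma(z_1-z_2)\lambda_1}\right]^M .
\end{equation}
If $z_1,z_2$ lie in the same open half-plane, upper or lower, then $f_N\to0$. For $\im z<0$ one has $\langle G_Y(z)\rangle\to M/(z-i\gamma)$.}
\medskip

We write $\|B\|_2$ for the Hilbert--Schmidt norm, $\tn{B}=|\Tr B|+\|B\|_2$, and $\im B=(B-B^\dagger)/2i$. Constants $c$ never depend on $N$. Applying $y\le e^{y-1}$ to the eigenvalues of $(1+Z)^\dagger(1+Z)$ gives, for every square matrix $Z$,
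\begin{equation}\label{det}
|\det(1+Z)|^2\le\exp\big(2|\Tr Z|+\|Z\|_2^2\big).
\end{equation}

\medskip
1) Let $U$ be Haar distributed on $U(N)$. The Lorentzian ensemble is the law of $H_L=i(1-U)(1+U)^{-1}$. If $\im B\ge0$, then $S_B=(1-iB)^{-1}(1+iB)$ is a contraction and $(H_L+B)(1+U)=(i+B)(1-S_BU)$. Hence
\begin{equation}\label{cayley}
\det(H_L+B)=\frac{\det(i+B)}{\det(1+U)}\,e^{\ell(B)},\qquad \ell(B)=\Tr\ln(1-S_BU).
\end{equation}
We take the principal logarithm. It is defined almost surely, because $\det(1-S_BU)$ is a polynomial in $U$ with mean one.

\medskip\noindent{\bf Lemma 1.} {\it Let $\im B_1\ge0\ge\im B_2$, and put $\Phi(\lambda)=\det[1+B_1B_2-i\lambda(B_1-B_2)]$. Then
\begin{equation}\label{exact}
\Big\langle \ell(B_1)\,\overline{\ell(B_2^\dagger)}\Big\rangle=\kappa_N+
\int_{-1}^{1}\!d\lambda\int_{1}^{\infty}\!\frac{d\lambda_1}{(\lambda_1-\lambda)^2}
\left[\frac{\Phi(\lambda)}{\Phi(\lambda_1)}-1\right],
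\end{equation}
where $\kappa_N$ depends only on $N$. If $\tn{B_1},\tn{B_2}\le r$, the square bracket has modulus at most $c(r)\min(1,\lambda_1-\lambda)$.}
\medskip

{\it Proof.} For $p\ge0$ and $0\le q<N$, put $k=p+q+1$. Let $s_{pq}$ be the Schur function of the hook $(p+1,1^q)$, that is, the character of the corresponding irreducible representation. We use three textbook identities \cite{Mac}, the last for $\|uZ\|<1$:
\begin{equation}\label{hooks}
\begin{gathered}
d_{pq}:=s_{pq}(1)=\frac{(N+p)!}{k\,p!\,q!\,(N-1-q)!},\qquad
\Tr Z^k=\sum_{p+q+1=k}(-1)^qs_{pq}(Z),\\
\frac{\det(1+vZ)}{\det(1-uZ)}=1+(u+v)\sum_{p,q}s_{pq}(Z)\,u^pv^q .
\end{gathered}
\end{equation}
By Schur orthogonality, $\langle s_{pq}(SU)\overline{s_{p'q'}(S'U)}\rangle$ vanishes for different hooks and equals $s_{pq}(SS'^\dagger)/d_{pq}$ for equal ones. For a contraction $Z$ one has $|s_{pq}(Z)|\le d_{pq}$, and $\kappa_N:=\sum_{p,q}k^{-2}$ is finite. Therefore
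\begin{equation}\label{series}
\ell(B)=-\sum_{p,q}\frac{(-1)^q}{k}\,s_{pq}(S_BU)
\end{equation}
converges in mean square. (If $\|S_B\|=1$, replace $S_B$ by $tS_B$ and let $t\uparrow1$.) The left side of (\ref{exact}) is thus
\begin{equation}\label{sum}
\sum_{p,q}\frac{s_{pq}(C)}{k^2d_{pq}},\qquad C=(1-iB_1)^{-1}(1+iB_1)(1-iB_2)(1+iB_2)^{-1},\qquad \|C\|\le1 .
\end{equation}

To sum this series, put $w(u,v)=(1-u)_+^N(1+v)^{-N}$ and let $I_{pq}$ be the integral of $u^pv^qw/(u+v)$ over $u,v>0$. Replacing $w(u,v)$ by $w(tu,tv)$ multiplies $I_{pq}$ by $t^{-k}$. Differentiation at $t=1$ leaves a product of two beta integrals:
\[
kI_{pq}=N\int_0^1u^p(1-u)^{N-1}du\int_0^\infty\frac{v^q\,dv}{(1+v)^{N+1}}
=\frac{p!\,q!\,(N-1-q)!}{(N+p)!}=\frac1{kd_{pq}} .
\]
So (\ref{sum}) equals $\sum s_{pq}(C)I_{pq}$. Since $\sum d_{pq}I_{pq}=\kappa_N<\infty$, we may sum under the integral sign by the last identity in (\ref{hooks}). Subtracting the same relation for $C=1$, we find that (\ref{sum}) equals
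\[
\kappa_N+\int_0^1\!du\int_0^\infty\!\frac{dv}{(u+v)^2}\left[\frac{(1-u)^N\det(1+vC)}{(1+v)^N\det(1-uC)}-1\right].
\]
Substitute $\lambda=(1-v)/(1+v)$ and $\lambda_1=(1+u)/(1-u)$. The measure becomes $d\lambda\,d\lambda_1/(\lambda_1-\lambda)^2$, and the fraction in the bracket becomes $\phi(\lambda)/\phi(\lambda_1)$, where
\[
\phi(\lambda)=\det[1+(\lambda-1)K],\qquad K=\tfrac12(1-C)=-i(1-iB_1)^{-1}(B_1-B_2)(1+iB_2)^{-1}.
\]
Since $\Phi(\lambda)=\det(1-iB_1)\,\phi(\lambda)\det(1+iB_2)$, this proves (\ref{exact}).

It remains to bound the bracket. For $|\lambda|\le1$ real, $1+(\lambda-1)K$ is a convex combination of $1$ and $C$, so $|\phi(\lambda)|\le1$. The eigenvalues of $K$ have nonnegative real part, so $|\phi(\lambda_1)|\ge1$ for $\lambda_1\ge1$. The bracket is therefore at most $2$ in modulus. The two inverses in $K$ have norm at most one, and they differ from the identity by at most $r$ in Hilbert--Schmidt norm. Hence $\tn K\le c(r)$. By (\ref{det}), $\phi$ is bounded by $c(r)$ on the complex disc $|\lambda|\le3$, and so its derivative is bounded on $[-1,2]$. This gives the required bound when $\lambda_1-\lambda\le1$. $\square$

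\medskip
The majorant $\min(1,\lambda_1-\lambda)/(\lambda_1-\lambda)^2$ is integrable over the domain in (\ref{exact}). One consequence will be needed later. If $\im B,\im B'\ge0$ and $\tn B,\tn{B'}\le r$, then
\begin{equation}\label{var}
\langle|\ell(B)-\ell(B')|^2\rangle\le c(r),
\end{equation}
because $\kappa_N$ cancels among the four terms.

\medskip
2) We now prove the theorem with $H_L$ in place of $H$, writing $G_Y^L$ for the corresponding function. Let $\im z<0$. Then $\im B(z)\ge0$, and $\tn{B(z)}$ is bounded in $N$, locally uniformly in $z$. By (\ref{iden}), almost surely $\det(H_L+B(z))$ has no zeros in this half-plane. So $\ell(B(z))$ is holomorphic there, and (\ref{cayley}) gives
\[
G^L_Y(z)=\partial_z\ln\big[z^M\det(i+B(z))\big]+\partial_z\ell(B(z)).
\]
The first term is deterministic. It equals $\Tr[z+\pi W^\dagger(i+Y)^{-1}W]^{-1}$, which tends to $M/(z-i\gamma)$. The second term is then locally bounded, uniformly in $U$, so $\partial_z$ commutes with the averages below. By (\ref{series}) and the invariance under $U\to e^{i\theta}U$, we have $\langle\ell(B)\rangle=\langle\ell(B)\ell(B')\rangle=0$. Together with complex conjugation, this gives the last two assertions of the theorem.

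For $\im z_1<0<\im z_2$, the covariance is $\partial_{z_1}\partial_{z_2}$ of (\ref{exact}) with $B_1=(\gamma/z_1)P$ and $B_2=Y+(\gamma/z_2)P$. For these matrices
\[
\Phi(\lambda)=\det(1+i\lambda Y)\,
\det\left[1+P\left(\frac{\gamma^2+i\gamma(z_1-z_2)\lambda}{z_1z_2}+\frac{\gamma}{z_1}Y\right)(1+i\lambda Y)^{-1}\right].
\]
Fix $\lambda$. The first factor is $\exp[i\lambda\Tr Y+\frac12\lambda^2\Tr Y^2+O(\|Y\|\Tr Y^2)]$. The second reduces to an $M\times M$ determinant on the range of $P$, in which $Y$ is negligible. Hence
\[
\Phi(\lambda)\to e^{-i\omega\lambda+x^2\lambda^2/2}\left[\frac{z_1z_2+\gamma^2+i\gamma(z_1-z_2)\lambda}{z_1z_2}\right]^M .
\]
For $\lambda\ge1$ the limit is nonzero, by the inequality $|\phi|\ge1$ applied with $N=M=1$ and $Y=0$. The majorant of Lemma 1 is locally uniform in $z_1,z_2$. Cauchy's formula and dominated convergence thus allow us to differentiate and to pass to the limit under the integral sign. The result is (\ref{main}).

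\medskip
3) To return to the GUE we give both ensembles the same eigenvectors. The following bound will show that the determinants then depend continuously on the eigenvalues, uniformly in $N$.

\medskip\noindent{\bf Lemma 2.} {\it Let $O$ be Haar distributed on $U(N)$. Let $g,B$ be complex $N\times N$ matrices with $|\Tr g|,|\Tr B|\le r$, $\|g\|_2\le\alpha$ and $\|B\|_2\le\beta$, where $0<\alpha\beta\le1/8$. Then
\[
\big\langle|\det(1+NgOBO^\dagger)|^2\big\rangle\le c(\alpha,\beta,r).
\]}

{\it Proof.} On $\mathbb C^N\otimes\mathbb C^2=\mathbb C^N\oplus\mathbb C^N$ put $\hat g=g\oplus g^\dagger$, $\hat B=B\oplus B^\dagger$ and $\hat O=O\oplus O$. In terms of exterior powers,
\[
|\det(1+NgOBO^\dagger)|^2=\det(1+N\hat g\hat O\hat B\hat O^\dagger)=\sum_nN^n\Tr\Lambda^n(\hat g\hat O\hat B\hat O^\dagger).
\]
The dual Cauchy identity \cite{Mac} says that, under $U(N)\times U(2)$,
\[
\Lambda^n(\mathbb C^N\otimes\mathbb C^2)=\bigoplus_{p+q=n,\ N\ge p\ge q\ge0}\mathcal V_{pq}\otimes\mathcal W_{pq}.
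\]
Here $\mathcal V_{pq}$ is the irreducible representation of $U(N)$ whose diagram has columns $p,q$, and $\mathcal W_{pq}$ is that of $U(2)$ whose diagram has rows $p,q$. Their dimensions are $\frac{p-q+1}{p+1}\binom Np\binom{N+1}q$ and $p-q+1$. Since $\binom Np\ge(N/n)^p$ and $\binom{N+1}q\ge(N/n)^q$,
\begin{equation}\label{dim}
\dim\mathcal W_{pq}/\dim\mathcal V_{pq}\le(n+1)(n/N)^n .
\end{equation}
Let $g_{pq}$ be the partial trace over $\mathcal V_{pq}$ of the corresponding diagonal block of $\Lambda^n\hat g$, and define $B_{pq}$ likewise. By Schur's lemma, the average we want is
\begin{equation}\label{avg}
\sum_nN^n\sum_{p+q=n}\frac{\Tr(g_{pq}B_{pq})}{\dim\mathcal V_{pq}} .
\end{equation}

For $\sigma\in U(2)$, acting on $\mathcal W_{pq}$ as $\sigma_{pq}$, the same decomposition gives $\det[1+t\hat g(1\otimes\sigma)]=\sum t^{p+q}\Tr(g_{pq}\sigma_{pq})$. Schur orthogonality on $U(2)$ and (\ref{det}) therefore yield, for $t>0$,
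\[
\sum_{p,q}t^{2(p+q)}\frac{\|g_{pq}\|_2^2}{\dim\mathcal W_{pq}}
=\int_{U(2)}|\det[1+t\hat g(1\otimes\sigma)]|^2d\sigma\le e^{4rt+2\alpha^2t^2}.
\]
For $n\ge1$, keep the terms with $p+q=n$ and take $t=\sqrt n/\alpha$. Do the same for $B$, with $t=\sqrt n/\beta$. By (\ref{dim}) and the Cauchy--Schwarz inequality, the $n$th term of (\ref{avg}) has modulus at most
\[
(n+1)(e^2\alpha\beta)^n\exp\big[2r\sqrt n\,(\alpha^{-1}+\beta^{-1})\big].
\]
This is summable because $e^2<8$. $\square$

\medskip
Let $y_j$ and $y_j^L$ be $N$ times the eigenvalues of $H$ and $H_L$, numbered by increasing modulus. We use the following classical facts \cite{AGZ,Brouwer}. Both point processes are determinantal with Hermitian projection kernels, and both are symmetric under $y\to-y$. Both converge in law to the process with kernel $\sin(y-y')/[\pi(y-y')]$. Their mean densities are bounded uniformly in $N$ and $y$. Indeed, for $H_L$ the density is $1/[\pi(1+y^2/N^2)]$. For $H$ it is $(2N)^{-1/2}\sum_{n<N}\psi_n(y/\sqrt{2N})^2$, with $\psi_n$ the Hermite functions, and Mehler's formula gives $\sum_{n<N}\psi_n^2\le e\sum_ne^{-n/N}\psi_n^2\le c\sqrt N$.

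By Skorokhod's representation theorem, we may assume that the two sequences of processes converge almost surely to the same sine process. Its points have distinct moduli, so $y_j$ and $y^L_j$ have the same limit for every $j$. For $\eta>0$ put
\[
g=\operatorname{diag}\frac1{y_j+i\eta},\qquad g_L=\operatorname{diag}\frac1{y^L_j+i\eta},\qquad \delta=\tn{g-g_L}.
\]
We claim that, for every fixed $\eta$,
\begin{equation}\label{couple}
\langle\|g\|_2^2\rangle\le c/\eta,\qquad \Tr g\ \text{is bounded in probability},\qquad \delta\to0\ \text{in probability},
\end{equation}
where $c$ does not depend on $\eta$. The first assertion follows from the bound on the density.

For the other two, split the sums at $|y|=R$. The part with $|y|\le R$ is almost surely a finite sum, with the same limit for the two processes. For a determinantal process with a Hermitian kernel, the variance of $\sum\varphi(y_j)$ is at most $\langle\sum|\varphi(y_j)|^2\rangle$. Thus, for either process,
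\[
\Big\langle\Big(\sum_{|y_j|>R}y_j^{-1}\Big)^2\Big\rangle\le\Big\langle\sum_{|y_j|>R}y_j^{-2}\Big\rangle\le \frac cR ,
\]
since the sum on the left has mean zero by symmetry. Also $|(y+i\eta)^{-1}-y^{-1}|\le\eta/y^2$. The part with $|y|>R$ is therefore small in probability for large $R$, both in trace and in Hilbert--Schmidt norm, uniformly in $N$. This proves (\ref{couple}).

Take a Haar matrix $O$ independent of the eigenvalues. By unitary invariance we may set $H=O^\dagger\operatorname{diag}(y_j/N)O$ and $H_L=O^\dagger\operatorname{diag}(y^L_j/N)O$. Put
\[
D(z)=\frac{\det(H+B(z))}{\det(H+i\eta/N)}=\det\big[1+NgO\big(B(z)-i\eta/N\big)O^\dagger\big],
\]
and define $D_L$ in the same way from $H_L$. Then $G_Y=M/z+\partial_zD/D$ for every $\eta$, and similarly for $G^L_Y$.

Fix a point of the lower half-plane and a closed disc around it in that half-plane. Let $\beta=1+\sup\|B(z)\|_2$, the supremum being over the disc and over $N$, and let $\alpha=1/(8\beta)$. On the disc, $\|B(z)-i\eta/N\|_2\le\beta$ once $N\ge\eta^2$, and the trace of this matrix is bounded in $N$. Given $\varepsilon>0$, use (\ref{couple}) to choose first $\eta$ and then $r$ so that the event
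\[
\mathcal E=\{\|g\|_2\le\alpha/2,\ |\Tr g|\le r,\ \delta\le\alpha/2\}
\]
has probability at least $1-\varepsilon$ for large $N$.

Condition on eigenvalues in $\mathcal E$. If $\delta=0$ the two determinants coincide. Otherwise replace $g$ in $D$ by $g+t(g_L-g)$. The result is a polynomial in $t$ with values in $L^2(dO)$, and by Lemma 2 it is bounded by a constant on the complex disc $|t|\le\alpha/(2\delta)$. Schwarz's lemma, applied to its increment from $t=0$, gives
\[
\|D(z)-D_L(z)\|_{L^2(dO)}\le c\,\delta
\]
uniformly on the disc in $z$. By Cauchy's formula, a bound of the same form holds for $\partial_zD-\partial_zD_L$ at its centre. So both differences tend to zero in probability on $\mathcal E$.

We must also know that $D_L$ is not small. For $\im B\ge0$ one has $|\det(i+B)|\ge1$, while $|\det(i+i\eta/N)|\le e^\eta$. Hence (\ref{cayley}) gives
\[
\ln|D_L(z)|\ge-\eta-|\ell(B(z))-\ell(i\eta/N)|,
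\]
and by (\ref{var}) the quantity $1/D_L$ is bounded in probability. Finally,
\[
G_Y-G^L_Y=\frac{(\partial_zD-\partial_zD_L)-(G_Y-M/z)(D-D_L)}{D_L}.
\]
Since $G_Y$ is bounded, the right side tends to zero in probability on $\mathcal E$. The left side does not depend on $\eta$, and $\varepsilon$ is arbitrary, so $G_Y(z)-G_Y^L(z)\to0$ in probability.

The same argument applies to $Y=0$ under the same coupling, and complex conjugation covers $\im z>0$. All these functions are bounded by $M/|\im z|$. The averages in (\ref{def}) therefore have the same limits in the two ensembles, and step 2) completes the proof of the theorem. $\square$

\medskip
The correlation function of the densities follows at once. The normalized density of the $z_a$, smoothed by the Poisson kernel of width $\epsilon$, is $(\pi M)^{-1}\im G_Y(z-i\epsilon)$. By the theorem, the covariance of the two smoothed densities at real points $z_1,z_2$ tends to
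\[
\frac1{2\pi^2M^2}\operatorname{Re}f(z_1-i\epsilon,z_2+i\epsilon).
\]
Poisson smoothing of a continuous test function with compact support converges uniformly, and the densities have mass one. Against products of such test functions, the limits $N\to\infty$ and $\epsilon\to0$ may thus be taken in either order. This is the correlation function from which the distributions of phase-shift derivatives are extracted in \cite{FS}. Those applications, and the separate calculation given there for the Wigner--Smith delay time, are not repeated here.

In conclusion, the parametric formula (\ref{main}) is the limit of the exact identity (\ref{exact}), and its two integration variables come from the arm and the leg of a hook diagram. The Gaussian weight enters only through unitary invariance and the properties of the eigenvalues listed before (\ref{couple}). The theorem therefore holds for every unitarily invariant ensemble with a density and with those properties.

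\end{document}
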